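\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Quantization based Importance Sampling of Rare Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantization based importance sampling computes a change of drift from a deterministic grid of $N$ points or paths. We ask how large $N$ must be when the payoff is carried by a convex event of small probability $p$. In $\R^d$ the threshold is $p^{-d/(d+2)+o(1)}$, far below the $1/p$ samples that a simulation needs. For Brownian motion this advantage is lost. Optimal quantizers need $p^{-1+o(1)}$ paths, and for every half-space they need more paths than a simulation, by a factor whose logarithm we determine up to constants. Product quantizers need $\exp(p^{-\kappa+o(1)})$ paths for an explicit $\kappa$. With a smaller exponent, the algorithm can return a drift whose variance exceeds any prescribed power of $1/p$.

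The main tool is a two-sided second-order estimate, uniform over all directions, of the support function of an optimal Brownian quantizer. It implies that the grid, divided by $\sqrt{2\log N}$, converges to Strassen's ball at the exact rate $(\log N)^{-2/3}$.
\end{abstract}

\section*{Introduction}

Let $W$ be a standard Gaussian vector or a Brownian motion on $[0,1]$, with Cameron--Martin space $(H,\ip{\cdot}{\cdot},|\cdot|)$. To compute $p=\E[F(W)]$ by importance sampling, one translates $W$ by a drift $\theta\in H$ and multiplies by the likelihood ratio. The second moment of the resulting estimator is
\[
Q(\theta)=\E\Big[F^2(W)\,e^{-\ip{\theta}{W}+|\theta|^2/2}\Big]\ \ge\ p^2 .
\]
When $p\to0$, a family of drifts is called \emph{efficient} if $Q(\theta)=p^{2+o(1)}$.

Efficient drifts can often be derived from a large deviation analysis of the payoff \cite{SB,GHS}. Generic methods minimize $Q$ numerically, by stochastic approximation \cite{Ar,LeP} or by Newton's method applied to a sample average \cite{JL}. Frikha and Sagna \cite{FS} remove simulation from this step. They replace $W$ by a quantization $\hW$ taking at most $N$ values and compute the minimizer $\hth$ of
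\[
\widehat Q(\theta)=\E\Big[F^2(\hW)\,e^{-\ip{\theta}{\hW}+|\theta|^2/2}\Big].
\]
They use optimal grids in $\R^d$, where they prove consistency for a fixed payoff, and Karhunen--Lo\`eve product grids for Brownian motion.

Importance sampling is most needed when $F$ vanishes outside a rare event. The grid may then miss the event, so that $\widehat Q\equiv0$; we say that it is \emph{blind}. It may also meet the event in the wrong place. For an event of probability $p$, an independent sample stops being blind at $N\asymp1/p$. \emph{How large must the grid be for the quantized drift to be efficient?} We answer this for dilations of a convex set.

\begin{itemize}
\item In $\R^d$ the threshold is $N=p^{-d/(d+2)+o(1)}$ (Proposition \ref{p:finite}).
\item For optimal Brownian quantizers it is $N=p^{-1+o(1)}$ (Theorem \ref{t:convex}). For half-spaces we find the order of the correction (Theorem \ref{t:half}). The threshold is
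\[
p^{-1}e^{\Theta((\log 1/p)^{1/2})}\ \text{ for a European digital},\qquad
p^{-1}e^{\Theta((\log 1/p)^{1/3})}\ \text{ for a geometric Asian digital}.
\]
Below it the grid is blind, and above it the drift is efficient. Thus the best grid is still blind at sizes where a random sample already has many points in the event.
\item For product quantizers the relevant scale is $N=\exp(p^{-\kappa})$, and a third regime appears, in which $\hth$ exists but has the wrong limit (Theorem \ref{t:product}). For the European digital, efficiency holds exactly when $\kappa\ge8/(3\pi^2)$. For small $\kappa$ the variance tends to infinity, whereas that of crude Monte Carlo tends to $0$.
\end{itemize}

These results depend on the outermost points of the grid. In $\R^d$ their norm was studied by Pag\`es and Sagna \cite{PS} and determined to first order by Junglen \cite{J1}, and our finite-dimensional statement follows easily from their work. For Brownian motion the mean quantization error is known sharply \cite{LP2} (see \cite{HY} for rates for It\^o processes), but it says little about regions of probability $1/N$. The geometry of optimal codebooks is also the subject of the thesis \cite{J2}, which we could not consult, and we claim no priority for the first-order radius. Our main geometric result, Theorem \ref{t:support}, gives the order of the second term in every direction. To our knowledge no such estimate was available. The exponent $2/3$ that it produces, and its dependence on the direction, are familiar from Strassen's and Chung's laws for random samples \cite{Gr,Ta,KLT}. Here the points are deterministic, and both bounds have to be drawn from optimality.

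Section 1 studies the geometry of optimal quantizers. Section 2 applies it to the quantized drift. Section 3 makes the thresholds explicit for some options.

\section{Some results on the geometry of optimal quantizers}

Throughout, $N\ge3$ and $L=\log N$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. In this section they are absolute, except in Proposition \ref{p:vector}, where they depend on $d$.

\subsection{Background on functional quantization}

Let $W$ be a standard Brownian motion on $[0,1]$. Let $\mathcal C$ be the space of continuous paths starting at $0$, and $U$ its closed unit ball for $\|\cdot\|_\infty$. We write $(\cdot,\cdot)$, $\|\cdot\|$ and $\dist$ for the inner product, norm and distance of $L^2[0,1]$. The functions
\[
u_k(s)=\sqrt{2\lambda_k}\,\sin\big(\pi(k-\tfrac12)s\big),\qquad \lambda_k=\frac1{\pi^2(k-\frac12)^2}\in\Big[\frac1{\pi^2k^2},\frac1{k^2}\Big],
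\]
form an orthonormal basis of $H$. The series $W=\sum_k\xi_ku_k$ converges uniformly a.s., with independent standard normal $\xi_k$. For $x=\sum_kx_ku_k$,
\[
\|x\|^2=\sum_k\lambda_kx_k^2,\qquad |x|^2=\sum_kx_k^2,
\]
and for $x\in H$ we put $\ip xW=\sum_kx_k\xi_k=\int_0^1\dot x\,dW$. We denote by $P_m$ the projection on the first $m$ coordinates.

We use two classical estimates (see \cite{LS}). There are $c_0\in(0,1]$ and $C_0$ such that
\begin{equation}\label{small}
e^{-C_0R}\le\P(\|W\|\le R^{-1/2})\le e^{-c_0R},\qquad R\ge1,
\end{equation}
and, for $x\in H$ and every symmetric Borel set $V$,
\begin{equation}\label{shift}
\P(W\in x+V)\ge e^{-|x|^2/2}\,\P(W\in V).
\end{equation}

For a finite grid $\Gamma\subset L^2[0,1]$, let $\hW$ be a nearest neighbour projection of $W$ on $\Gamma$, with weights $w_a=\P(\hW=a)$. We call $\Gamma$ \emph{stationary} if all weights are positive and $\E[W\,|\,\hW]=\hW$. An \emph{optimal $N$-quantizer} minimizes $\E[\dist(W,\Gamma)^2]$ among grids with at most $N$ points. Optimal quantizers exist, have exactly $N$ points and are stationary \cite{LP1}. We write $\Gamma_N$ for any one of them.

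The following is a form of the usual entropy inequality.

\begin{prop}\label{p:entropy}
Let $B$ be an event of positive probability and $\E_B$ the expectation given $B$.
\begin{itemize}
\item[(i)] If $x\in H$ and $\psi:\mathcal C\to\R$ is continuous with at most quadratic growth, then
\begin{equation}\label{entropy}
\E_B\big[\psi(W-x)+\ip x{W-x}\big]\le\log\frac1{\P(B)}-\frac{|x|^2}2+\log\E\big[e^{\psi(W)}\big].
\end{equation}
\item[(ii)] The path $a=\E_B[W]$ belongs to $H$, and $\P(B)\le e^{-|a|^2/2}$.
\item[(iii)] A stationary grid lies in $H$, and $\P(\hW\in D)\le\exp(-\frac12\inf_{a\in D}|a|^2)$ for every convex $D\subset H$.
\end{itemize}
\end{prop}

\begin{proof}[\textnormal{\textbf{Proof.}}]
The Cameron--Martin formula gives $\E[e^{\psi(W)}]\ge\P(B)\,\E_B[e^{\psi(W-x)+\ip xW-|x|^2/2}]$, and Jensen's inequality gives (i). For (ii), take $\psi=0$, $x=P_ma$ and let $m\to\infty$. For (iii), apply (ii) to the events $\{\hW=a\}$ and $B=\{\hW\in D\}$. By stationarity, $\E_B[W]=\E_B[\hW]\in D$.
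\end{proof}

\subsection{Weights and holes}

Let $G(x)=\E[\dist(W,\Gamma_N)^2-\dist(W,\Gamma_N\cup\{x\})^2]$ be the gain from adding the point $x$. Comparing such gains with the cost of deleting a point is an idea of Graf, Luschgy and Pag\`es \cite{GLP}, also used in \cite{PS,J1}.

\begin{prop}\label{p:weights}
For every $x$ and all distinct $a,b\in\Gamma_N$,
\begin{equation}\label{exchange}
G(x)\le w_a\|a-b\|^2 .
\end{equation}
Moreover $G(x)\le8L/N$ for every $x$, and $w_a\ge c/(NL^3)$ for every $a\in\Gamma_N$.
\end{prop}

\begin{proof}[\textnormal{\textbf{Proof.}}]
Put $\Gamma'=\Gamma_N\setminus\{a\}$. Pointwise,
\begin{align*}
\dist(W,\Gamma'\cup\{x\})^2-\dist(W,\Gamma_N\cup\{x\})^2&\le\dist(W,\Gamma')^2-\dist(W,\Gamma_N)^2\\
&\le\big(\|W-b\|^2-\|W-a\|^2\big)\mathbf 1_{\{\hW=a\}}.
\end{align*}
The left side has mean at least $G(x)$ by optimality. The right side has mean $w_a\|a-b\|^2$ by stationarity. This proves \eqref{exchange}.

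Let $q\le1/N$ be the smallest weight. By Proposition \ref{p:entropy}, every grid point satisfies $\|a\|^2\le|a|^2\le2\log(1/q)$. Hence
\begin{equation}\label{gain}
G(x)\le8q\log(1/q)\le8L/N .
\end{equation}

Now choose $b$ with $w_b\ge1/N$, and set $B=\{\hW=b\}$, $Y_k=\xi_k-b_k$ and $m=\lceil L\rceil$. Since $\E[e^{-\mu|Y_k|}]\le1/\mu$ for $\mu>0$, Jensen's inequality gives
\[
e^{-m}\exp\Big(-e^2\sum_{k\le m}\E_B|Y_k|\Big)\le\E\Big[\exp\Big(-e^2\sum_{k\le m}|Y_k|\Big)\Big]\le e^{-2m}.
\]
So $\E_B|Y_k|\ge e^{-2}$ for some $k\le m$. As $\E_B[Y_k]=0$, we have $s:=\E_B[(Y_k)_+]\ge e^{-2}/2$, and
\[
G(b+su_k)\ge w_b\lambda_k\,\E_B[(2sY_k-s^2)_+]\ge w_b\lambda_ks^2\ge\frac c{NL^2}.
\]
With \eqref{gain} this yields $\sqrt q\ge q\log(1/q)\ge c/(NL^2)$. Thus $\log(1/q)\le CL$, and then $q\ge c/(NL^3)$.
\end{proof}

\begin{prop}\label{p:cover}
Let $C_1=9C_0+4$. If $x\in H$ and $R\ge1$ satisfy $|x|^2/2+C_1R\le L-\log L$, then
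\[
\dist(x,\Gamma_N)\le R^{-1/2}\qquad\text{and}\qquad\P\big(\|\hW-x\|\le3R^{-1/2}\big)\ge e^{-|x|^2/2-C_0R}.
\]
\end{prop}

\begin{proof}[\textnormal{\textbf{Proof.}}]
Put $r=R^{-1/2}$ and suppose that $\dist(x,\Gamma_N)>r$. On $\{\|W-x\|\le r/3\}$, adding $x$ lowers the squared distance by at least $r^2/3$. By \eqref{small} and \eqref{shift},
\[
G(x)\ge\frac1{3R}\,e^{-|x|^2/2-9C_0R}\ge\frac{e^{4R}}{3R}\,\frac LN>\frac{8L}N,
\]
which contradicts \eqref{gain}. So $\dist(x,\Gamma_N)\le r$. Then $\|W-x\|\le r$ implies $\|W-\hW\|\le2r$ and $\|\hW-x\|\le3r$, and we apply \eqref{small} and \eqref{shift} again.
\end{proof}

The same argument works in $\R^d$. Let $\widehat X$ be the quantization of $X\sim\mathcal N(0,I_d)$ on an optimal $n$-quantizer, and let $\rho_n$ be the largest Euclidean norm of a grid point. By \cite{PS} for $d=1$ and \cite{J1} in general,
\begin{equation}\label{radius}
\rho_n\sim\sqrt{2(1+2/d)\log n}\qquad\text{as } n\to\infty.
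\end{equation}

\begin{prop}\label{p:vector}
Let $\varepsilon\in(0,1)$. For $n$ large and all $x\in\R^d$ with $|x|\le(1-\varepsilon)\rho_n$, we have $\P(|\widehat X-x|\le3)\ge ce^{-|x|^2/2}$.
\end{prop}

\begin{proof}[\textnormal{\textbf{Proof.}}]
At least $n/2$ grid points have weight at most $2/n$. By comparing volumes, two of them lie within $C\rho_nn^{-1/d}$ of each other. The proof of \eqref{exchange} then gives $G(x)\le C\rho_n^2n^{-1-2/d}$. If $x$ were at distance more than $1$ from the grid, we would have $G(x)\ge ce^{-|x|^2/2}$, which \eqref{radius} excludes for large $n$. Hence $|X-x|\le1$ implies $|\widehat X-x|\le3$.
\end{proof}

\subsection{The boundary of an optimal functional quantizer}

For $x\in H$ and $R>0$, set
\[
\omega_x(R)=\sum_k\frac{x_k^2}{1+R^2\lambda_k}.
\]
This is a smoothed version of the energy of $x$ at frequencies above $R$. It decreases in $R$, and $x\mapsto\omega_x(R)^{1/2}$ is a norm bounded by $|x|$. For $|h|=1$ and $I\ge2$, let $R_h(I)$ be the unique solution of
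\begin{equation}\label{Rh}
R=I\,\omega_h(R).
\end{equation}
It increases with $I$, and $R_h(I)=o(I)$ for fixed $h$. Since $\omega_h(R)\ge1/(1+R^2)$,
\begin{equation}\label{Rlow}
R_h(I)\ge(I/2)^{1/3}\ge1 .
\end{equation}

Our aim is to estimate the support function $\sigma_N(h)=\max_{a\in\Gamma_N}\ip ha$. It is nonnegative because $\E[\hW]=0$. The key step shows that a grid point close to the sphere $|a|^2=2L$ has little energy at high frequencies. Otherwise, smoothing it would lead to a nearby region that the grid covers finely. Its cell would then be too small to carry a weight close to $1/N$.

\begin{prop}\label{p:key}
Let $M=4(C_1+5)$ and $\delta_a=L+5\log L-|a|^2/2$. There is $C_2\ge1$ such that, for $N$ large and every $a\in\Gamma_N$, we have $\delta_a\ge\log L$ and
\[
\omega_a(R)\le MR\qquad\text{for all } R\ge C_2\delta_a .
\]
\end{prop}

\begin{proof}[\textnormal{\textbf{Proof.}}]
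Let $B=\{\hW=a\}$, $Y=W-a$ and $S=\log(1/w_a)-|a|^2/2$. For $N$ large, Propositions \ref{p:entropy} and \ref{p:weights} give $0\le S\le\delta_a-\log L$. In particular $\delta_a\ge\log L$, that is, $|a|^2\le2L+8\log L$. By stationarity, \eqref{entropy} with $x=a$ reads
\begin{equation}\label{cell}
\E_B[\psi(Y)]\le S+\log\E\big[e^{\psi(W)}\big].
\end{equation}
We may assume $a\neq0$. Let $R$ be the solution of $\omega_a(R)=MR$. By monotonicity it suffices to show $R\le C_2\delta_a$. This is clear if $R\le\log L$ or $R\le S$. So we assume $R>\max(\log L,S)$ and prove $S\ge cR$.

\medskip\noindent\emph{Step 1: a finely covered set near $a$.}
Write $a=b+z$ with $z_k=a_k/(1+R^2\lambda_k)$, so that $b_k=R^2\lambda_kz_k$. Then
\[
\|z\|^2\le\frac{\omega_a(R)}{R^2}=\frac MR,\qquad|b|^2\le\ip ab=|a|^2-MR.
\]
If $y'\in H$ satisfies $\ip b{y'}\le0$ and $|y'|^2\le MR/2$, then
\[
\tfrac12|b+y'|^2\le L+4\log L-MR/4\le L-\log L-C_1R .
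\]
By Proposition \ref{p:cover}, every such $y'$ satisfies
\begin{equation}\label{near}
\dist(a+y',\Gamma_N)\le\|z\|+R^{-1/2}\le\eta:=2\sqrt{M/R}.
\end{equation}

\medskip\noindent\emph{Step 2: the shape of the cell.}
Let $m=\lfloor R/36\rfloor$, so that $m\ge R/72$ for $N$ large. Let $v=P_mz/\|P_mz\|$, with $v=0$ if $P_mz=0$. We claim that every point $a+y$ of the closed Voronoi cell of $a$ satisfies
\begin{equation}\label{cone}
\tfrac34\|y\|\le\eta+(v,y)_++\|y-P_my\| .
\end{equation}
Suppose first that $\|y\|\le4\eta$, and put $y'=P_my-(v,y)_+v$. Then $\|y'\|\le\|y\|$ and
\[
\ip b{y'}=R^2(P_mz,y')\le0,\qquad|y'|^2\le\frac{\|y'\|^2}{\lambda_m}\le\pi^2m^2\,\frac{64M}R\le\frac{MR}2 .
\]
So \eqref{near} applies, and
\[
\|y\|=\dist(a+y,\Gamma_N)\le\eta+\|y-y'\|\le\eta+(v,y)_++\|y-P_my\| .
\]
Now suppose that $\|y\|>4\eta$. The cell is convex and contains $a$, so the last inequality holds for $4\eta y/\|y\|$. By homogeneity, $\frac34\|y\|\le(v,y)_++\|y-P_my\|$. This proves \eqref{cone}.

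\medskip\noindent\emph{Step 3: the cell is small on average.}
Stationarity gives $\E_B[(v,Y)]=0$, hence $\E_B[(v,Y)_+]=\frac12\E_B|(v,Y)|\le\frac12\E_B\|Y\|$. Integrating \eqref{cone}, we obtain
\[
\tfrac14\,\E_B\|Y\|\le\eta+\E_B\|Y-P_mY\| .
\]
For $\psi(y)=m^2\|y-P_my\|^2/4$ we have
\[
\log\E\big[e^{\psi(W)}\big]=-\frac12\sum_{k>m}\log\Big(1-\frac{m^2\lambda_k}2\Big)\le\frac{m^2}2\sum_{k>m}\lambda_k\le\frac m2 .
\]
So \eqref{cell} gives $\E_B\|Y-P_mY\|^2\le(4S+2m)/m^2\le C/R$. Therefore $\E_B\|Y\|\le C_3R^{-1/2}$ for an absolute constant $C_3$.

\medskip\noindent\emph{Step 4: a small cell is light.}
Let $T=(c_0/(2C_3))^2R$, which exceeds $1$ for $N$ large, and $\psi(y)=-T^{3/2}\|y\|$. By \eqref{small}, $\E[e^{\psi(W)}]\le e^{-c_0T}+e^{-T}\le2e^{-c_0T}$. Now \eqref{cell} gives
\[
S\ge c_0T-\log2-C_3T^{3/2}R^{-1/2}=c_0T/2-\log2 .
\]
Since $R>\log L$, this is at least $cR$ for $N$ large.
\end{proof}

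In the opposite direction, we bound from below the mass that the grid puts on a half-space.

\begin{prop}\label{p:mass}
There is a constant $C_4$ with the following property. Let $|h|=1$, $t\ge2$ and $R=R_h(t^2/2)$. If $R\le t^2/C_4$ and $L\ge t^2/2+C_4R$, then
\[
\P\big(\ip h\hW\ge t\big)\ge e^{-t^2/2-C_4R}.
\]
\end{prop}

\begin{proof}[\textnormal{\textbf{Proof.}}]
Fix $J\ge4$ with $J^2/4-2J-9/2\ge C_0+1$, and put $C_4=2J+C_1+3$. Let $\tau=t+JR/t$ and $x=\tau h$. Then $\tau\le2t$ and $\tau^2/2\le t^2/2+2JR$. By \eqref{Rlow},
\[
\log(t^2/2+C_4R)\le\log(2t^2)\le\log(8R^3)\le3R .
\]
As $L-\log L$ increases with $L$, we get $\tau^2/2+C_1R\le L-\log L$. Proposition \ref{p:cover} gives
\begin{equation}\label{ball}
\P\big(\|\hW-x\|\le3R^{-1/2}\big)\ge e^{-\tau^2/2-C_0R}.
\end{equation}

Consider the convex set $D=\{a\in H:\|a-x\|\le3R^{-1/2},\ \ip ha<t\}$. If $x+y\in D$, then $\ip hy=-jR/t$ for some real $j>J$. The Cauchy--Schwarz inequality and \eqref{Rh} give
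\[
\frac{j^2R^2}{t^2}\le\omega_h(R)\big(|y|^2+R^2\|y\|^2\big)\le\frac{2R}{t^2}\big(|y|^2+9R\big).
\]
So $|y|^2\ge(j^2/2-9)R$, and
\[
\tfrac12|x+y|^2\ge\tfrac12\tau^2+\big(j^2/4-2j-9/2\big)R\ge\tfrac12\tau^2+(C_0+1)R .
\]
By Proposition \ref{p:entropy}(iii), $\P(\hW\in D)$ is at most half the right side of \eqref{ball}. Hence $\P(\ip h\hW\ge t)\ge\frac12e^{-\tau^2/2-C_0R}\ge e^{-t^2/2-C_4R}$.
\end{proof}

\begin{thm}[Support function]\label{t:support}
There are absolute constants $c,C,N_0$ such that, for all $N\ge N_0$, every optimal $N$-quantizer of $W$ and every $h\in H$ with $|h|=1$,
\[
c\,R_h(\log N)\le\log N-\tfrac12\sigma_N(h)^2\le C\,R_h(\log N).
\]
\end{thm}

\begin{proof}[\textnormal{\textbf{Proof.}}]
Let $\sigma=\sigma_N(h)$ be attained at $a=\sigma h+a'$, where $\ip h{a'}=0$. Put
\[
\delta=L+5\log L-\sigma^2/2=\delta_a+|a'|^2/2,\qquad R=C_2\delta .
\]
By Proposition \ref{p:key}, $\sigma^2\omega_h(R)\le2\omega_a(R)+2|a'|^2\le2MR+4\delta$. Since $2L\le\sigma^2+2\delta$ and $\omega_h\le1$, it follows that $L\omega_h(R)\le(M+3)R$. Because $\omega_h$ decreases, this forces $R_h(L)\le(M+3)R$, so $\delta\ge cR_h(L)$. By \eqref{Rlow}, $5\log L$ is negligible compared with $R_h(L)$, uniformly in $h$. This proves the left inequality.

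The right inequality is trivial if $R_h(L)\ge L/(2C_4)$. Otherwise define $t>0$ by $t^2/2=L-C_4R_h(L)\ge L/2$. Then $R_h(t^2/2)\le R_h(L)\le t^2/C_4$, and Proposition \ref{p:mass} shows that $\sigma_N(h)\ge t$.
\end{proof}

\begin{thm}[Strassen's law for optimal quantizers]\label{t:strassen}
Let $\mathcal K$ be the unit ball of $H$. For $N$ large,
\[
L-\tfrac12\max_{a\in\Gamma_N}|a|^2\asymp L^{1/3},\qquad\tfrac2\pi\sqrt{2L}-\max_{a\in\Gamma_N}\|a\|\asymp L^{-1/6},
\]
and the Hausdorff distance in $L^2[0,1]$ between $\Gamma_N/\sqrt{2L}$ and $\mathcal K$ is of exact order $L^{-2/3}$.
\end{thm}

\begin{proof}[\textnormal{\textbf{Proof.}}]
We have $\max|a|=\sup_h\sigma_N(h)$ and $\sqrt{\lambda_1}\,\sigma_N(u_1)\le\max\|a\|\le\sqrt{\lambda_1}\max|a|$, with $\sqrt{\lambda_1}=2/\pi$. The first two estimates thus follow from Theorem \ref{t:support}, \eqref{Rlow} and $R_{u_1}(L)\le(L/\lambda_1)^{1/3}$. They show that $\Gamma_N/\sqrt{2L}$ lies in $\mathcal K$ and is at distance at least $cL^{-2/3}$ from $u_1$. Finally, for $g\in\mathcal K$, apply Proposition \ref{p:cover} with $R=L^{1/3}$ and $x=\sqrt{2L-2(C_1+1)R}\;g$. This gives $\dist(\sqrt{2L}\,g,\Gamma_N)\le CL^{-1/6}$.
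\end{proof}

\section{Quantized importance sampling of rare events}

\subsection{From the quantized price to the drift}

We consider payoffs $F_t$ indexed by a rarity parameter $t\to\infty$. The grid size $N$ may depend on $t$, and constants may now depend on the set $A$ below.

\begin{assump}
The set $A\subset\mathcal C$ is closed and convex, with nonempty interior. The element $h$ of $A\cap H$ with least norm satisfies $|h|=1$.
\end{assump}

\begin{assump}
The Borel function $F_t$ satisfies $0\le F_t\le\mathbf 1_{tA}$. For $t$ large, $F_t(x)\ge t^{-2}$ whenever $x+U\subset tA$.
\end{assump}

Both assumptions are in force throughout this section. The condition $|h|=1$ is only a normalization when $0\notin A$. The main example is $F_t=\mathbf 1_{tA}$. We write $p_t=\E[F_t(W)]$ and $\widehat p_t=\E[F_t(\hW)]$, so that the grid is blind exactly when $\widehat p_t=0$.

Fix $r_0>0$ and a finite linear combination $g_0$ of the $u_k$ with $g_0+r_0U\subset A$. By convexity,
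\begin{equation}\label{inner}
x_\alpha:=(t-\alpha)h+\alpha g_0\quad\text{satisfies}\quad x_\alpha+\alpha r_0U\subset tA,\qquad0<\alpha\le t .
\end{equation}
For fixed $\alpha$ we have $|x_\alpha|^2=t^2+O(t)$.

The form $\ip h\cdot$ is at least $1$ on $A\cap H$, so it is bounded on $U\cap H$. It therefore extends to a continuous linear form on $\mathcal C$, which we denote in the same way. The extension is at least $1$ on $A$, because $A\cap H$ is dense in $A$. Its value at $W$ is a.s.\ the Wiener integral.

The first result quantifies the classical efficiency of the dominating point $th$ \cite{SB,GHS}.

\begin{prop}\label{p:Q}
For $t$ large, $e^{-t^2/2-Ct}\le p_t\le e^{-t^2/2}$ and
\[
\tfrac14|\theta-th|^2-Ct\le\log Q(\theta)+t^2\le|\theta-th|^2,\qquad\theta\in H .
\]
In particular, drifts $\theta_t$ are efficient if and only if $\theta_t/t\to h$ in $H$.
\end{prop}

\begin{proof}[\textnormal{\textbf{Proof.}}]
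Both upper bounds follow by inserting $F_t(W)\le e^{t\ip hW-t^2}$. For the lower bounds, take $x=x_{2/r_0}$, so that $F_t\ge t^{-2}$ on $x+U$. Then \eqref{shift} bounds $p_t$. The Cameron--Martin formula and the symmetry of $U$ give
\[
Q(\theta)\ge t^{-4}\,\P(W\in U)\exp\big(\tfrac12|\theta-x|^2-|x|^2\big).
\]
We conclude using $|x-th|\le C$.
\end{proof}

As in \cite{FS}, the minimization may be restricted to a subspace. Let $E$ be any closed subspace of $H$ containing $h$, for instance $E=H$. The next result uses only stationarity. It turns a lower bound on the quantized price into a bound on the drift in the norm of $H$.

\begin{prop}\label{p:drift}
Let $\Gamma$ be a stationary grid with $\widehat p_t>0$. Then $\widehat Q$ has a unique minimizer $\hth$ on $E$. It is the orthogonal projection on $E$ of a point of the convex hull of $\Gamma\cap tA$, and
\[
t^2+|\hth-th|^2\le|\hth|^2\le2\log(1/\widehat p_t).
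\]
\end{prop}

\begin{proof}[\textnormal{\textbf{Proof.}}]
The function $\widehat Q$ is a finite positive combination of the functions $e^{|\theta-a|^2/2}$. It is thus continuous, strictly convex and coercive. Let $\nu$ be the probability on $\Gamma\cap tA$ with weights proportional to $w_aF_t^2(a)e^{-\ip\hth a}$, and let $\bar a$ be its mean. The first-order condition says that $\hth$ is the projection of $\bar a$ on $E$. Hence $\ip h\hth=\ip h{\bar a}\ge t$, which is the left inequality.

Next, $\ip\hth{\bar a}=|\hth|^2$, so $\int e^{2\ip\hth a}\nu(da)\ge e^{2|\hth|^2}$. Multiplying by the normalizing constant $\widehat Q(\hth)e^{-|\hth|^2/2}$ of $\nu$, we get
\[
\widehat Q(\hth)\,e^{3|\hth|^2/2}\le\E\big[F_t^2(\hW)e^{\ip\hth\hW}\big]\le\E\big[e^{\ip\hth\hW}\big]\le e^{|\hth|^2/2}.
\]
The last step uses stationarity and Jensen's inequality. By the Cauchy--Schwarz inequality,
\[
\widehat p_t^{\,2}\le\widehat Q(\hth)\,\E\big[e^{\ip\hth\hW-|\hth|^2/2}\big]\le\widehat Q(\hth)\le e^{-|\hth|^2}.\qedhere
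\]
\end{proof}

\subsection{The finite-dimensional setting}

The preceding subsection applies unchanged to $X\sim\mathcal N(0,I_d)$, with $\mathcal C=H=\R^d$ and $U$ the Euclidean unit ball.

\begin{prop}\label{p:finite}
Use optimal $N$-quantizers of $X$, with $\log N\sim\kappa\log(1/p_t)$ and $\kappa>0$. If $\kappa<d/(d+2)$, the grid is blind for $t$ large. If $\kappa>d/(d+2)$, then $\hth$ is efficient.
\end{prop}

\begin{proof}[\textnormal{\textbf{Proof.}}]
By \eqref{radius}, $\rho_N/t\to\sqrt{\kappa(d+2)/d}$. All points of $tA$ have norm at least $t$, which proves the first claim. For the second, apply Proposition \ref{p:vector} at $x_{4/r_0}$. By \eqref{inner}, $\widehat p_t\ge e^{-t^2/2-Ct}$, and Propositions \ref{p:Q} and \ref{p:drift} conclude.
\end{proof}

\subsection{Optimal quantizers of Brownian motion}

\begin{thm}[Half-spaces]\label{t:half}
Use the grid $\Gamma_N$, and let $R=R_h(t^2/2)$. There are $c,C>0$ such that the following holds for $t$ large and all $N\ge3$.
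\begin{itemize}
\item[(i)] If $\log N\le t^2/2+cR$, no grid point satisfies $\ip ha\ge t$.
\item[(ii)] If $F_t=\mathbf 1_{\{\ip h\cdot\ge t\}}$ and $\log N\ge t^2/2+CR$, then the grid is not blind,
\[
|\hth-th|^2\le CR\qquad\text{and}\qquad Q(\hth)\le p_t^2\,e^{CR}.
\]
\end{itemize}
For this payoff, the passage from blindness to efficiency thus occurs at $N=p_t^{-1}e^{\Theta(R)}$.
\end{thm}

\begin{proof}[\textnormal{\textbf{Proof.}}]
Suppose that $\sigma_N(h)\ge t$. Propositions \ref{p:entropy} and \ref{p:weights} give $t^2/2\le\log(CNL^3)$, so $N\ge N_0$ for $t$ large. Theorem \ref{t:support} then yields $L\ge t^2/2+cR_h(L)\ge t^2/2+cR$. Halving $c$ proves (i).

Since $R=o(t^2)$, Proposition \ref{p:mass} gives $\widehat p_t\ge e^{-t^2/2-C_4R}$ in case (ii). Apply Propositions \ref{p:drift} and \ref{p:Q}, and note that $\log(1/p_t)=t^2/2+O(\log t)=t^2/2+o(R)$.
\end{proof}

For a general convex set we need grid points that are uniformly close to a given path, although the grid is optimal only for the $L^2$ norm.

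\begin{thm}[Convex events]\label{t:convex}
Use the grid $\Gamma_N$. There are $c,C>0$ such that the following holds for $t$ large and all $N\ge3$. If $\log N\le t^2/2+ct^{2/3}$, the grid is blind. If $\log N\ge t^2/2+Ct$, it is not blind,
\[
|\hth-th|^2\le Ct\qquad\text{and}\qquad Q(\hth)\le p_t^2\,e^{Ct}.
\]
Neither the order $t^{2/3}$ nor the order $t$ in the conditions on $N$ can be improved in general.
\end{thm}

\begin{proof}[\textnormal{\textbf{Proof.}}]
Blindness follows from Theorem \ref{t:half}(i) and \eqref{Rlow}. The last assertion follows from Theorem \ref{t:half} and the two digital options of Section 3. By Propositions \ref{p:Q} and \ref{p:drift}, it remains to show that $\widehat p_t\ge e^{-t^2/2-Ct}$.

Let $x=x_\alpha$, where the constant $\alpha$ will be fixed below. For $t\ge\alpha$, the form $\ip x\cdot$ has norm at most $\Lambda t$ on $\mathcal C$, with $\Lambda$ independent of $\alpha$. If $L\ge t^2/2+Ct$ with $C=C(\alpha)$ large, Proposition \ref{p:cover} applies with $R=t$. So, with $Z=\hW-x$,
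\[
B=\{\|Z\|\le3t^{-1/2}\}\quad\text{satisfies}\quad\P(B)\ge e^{-|x|^2/2-C_0t}.
\]

Cut $[0,1]$ into $n=\lceil t\rceil$ equal intervals, and let $\osc(y)$ be the largest oscillation of $y$ on one of them. This is a seminorm, and $\|y\|_\infty\le\osc(y)+\sqrt n\,\|y\|$. Hence $\|Z\|_\infty\le\osc(Z)+5$ on $B$. Put $\psi=(\Lambda+1)t\osc$. Brownian scaling and the bound $\E[e^{\mu\|W\|_\infty}]\le4e^{\mu^2/2}$ give
\[
\E\big[e^{\psi(W)}\big]\le4n\,e^{2(\Lambda+1)^2t}.
\]
The event $B$ depends only on $\hW$, and $\psi$ is convex. By stationarity and Jensen's inequality, we may replace $W$ by $\hW$ on the left of \eqref{entropy}. Therefore
\[
t\,\E_B\|Z\|_\infty-5(\Lambda+1)t\le\E_B\big[\psi(Z)+\ip xZ\big]\le C_0t+\log(4n)+2(\Lambda+1)^2t .
\]
Thus $\E_B\|Z\|_\infty\le C_5$, where $C_5$ does not depend on $\alpha$. Choose $\alpha=(2C_5+1)/r_0$. By Markov's inequality and \eqref{inner}, $\hW+U\subset tA$ with probability at least $\P(B)/2$. So $\widehat p_t\ge\P(B)/(2t^2)\ge e^{-t^2/2-Ct}$.
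\end{proof}

\subsection{Product quantizers of Brownian motion}

The grids used in \cite{FS} correspond to $\hW=\sum_k\widehat\xi_ku_k$, where $\widehat\xi_k$ is the optimal $N_k$-quantization of $\xi_k$. They are stationary \cite{PP}. Let $\varepsilon_n$ be the least mean squared error for $\mathcal N(0,1)$ with $n$ points. The \emph{optimal product quantizer} minimizes $\sum_k\lambda_k\varepsilon_{N_k}$ subject to $\prod_kN_k\le N$.

The sequence $\varepsilon_n$ decreases strictly and $n^2\varepsilon_n$ has a positive limit \cite{GL}. Hence $\varepsilon_n\le Cn^{-2}$ and $\varepsilon_n-\varepsilon_{2n}\ge cn^{-2}$. The following orders are those of the rate-optimal allocation of \cite{LP1}; we need them for the exact minimizer.

\begin{prop}\label{p:alloc}
For an optimal product quantizer, $\max_kN_k\le CL$. For each fixed $k$, $N_k\ge cL/k$ when $N$ is large.
\end{prop}

\begin{proof}[\textnormal{\textbf{Proof.}}]
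Exchanging two sizes shows that $N_k$ is nonincreasing. Let $m$ be the last index with $N_m\ge2$. For $k\le m$, replacing $(N_k,N_{m+1})$ by $(\lfloor N_k/2\rfloor,2)$ respects the constraint. So $\lambda_k\varepsilon_{\lfloor N_k/2\rfloor}\ge\lambda_{m+1}(\varepsilon_1-\varepsilon_2)$, which gives $N_k\le Cm/k$. Since $N_{m+1}$ alone cannot be raised to $2$,
\[
2^m\le N<2\prod_{k\le m}N_k\le2\frac{(Cm)^m}{m!}\le2(Ce)^m .
\]
Thus $m\asymp L$. For $k<m$, replacing $(N_k,N_m)$ by $(2N_k,1)$ also respects the constraint. So $\lambda_k(\varepsilon_{N_k}-\varepsilon_{2N_k})\le\lambda_m$, which gives $N_k\ge cm/k$.
\end{proof}

By \eqref{radius}, the grid therefore fills a cube of half-side about $\sqrt{6\log\log N}$ in the leading coordinates. For $g\in H$ write $[g]=\sup_k|g_k|$, and let $\beta_0=\inf\{[g]:g\in A\cap H\}$. For $\beta>\beta_0$, let $h^\beta$ be the element of least norm in the closed convex set $\{g\in A\cap H:[g]\le\beta\}$.

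We now take $E=H$. This amounts to minimizing over the span of the grid, whose dimension is at most $\log_2N$.

\begin{thm}[Product quantizers]\label{t:product}
Use optimal product quantizers, with $\log\log N\sim\kappa\log(1/p_t)$ and $\kappa>0$. Let $\beta=\sqrt{3\kappa}$.
\begin{itemize}
\item[(i)] If $\beta<\beta_0$, the grid is blind for $t$ large.
\item[(ii)] If $\beta>\beta_0$, then $\hth/t\to h^\beta$ in $H$. The drift is efficient if and only if $\kappa\ge[h]^2/3$.
\item[(iii)] Let $A=\{\ip h\cdot\ge1\}$ and $F_t=\mathbf 1_{tA}$. Then $\beta_0=1/\sum_k|h_k|$ and, for $\beta>\beta_0$,
\[
Q(\hth)=p_t^{\,4-2|h^\beta|^2+o(1)}.
\]
If infinitely many $h_k$ are nonzero, the exponent tends to $-\infty$ as $\beta\downarrow\beta_0$.
\end{itemize}
\end{thm}

\begin{proof}[\textnormal{\textbf{Proof.}}]
We have $\sqrt{6\log L}\sim\beta t$. Proposition \ref{p:alloc} and \eqref{radius} with $d=1$ give
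\begin{equation}\label{cube}
\max_{a\in\Gamma}\,[a]\le(\beta+o(1))t,\qquad\rho_{N_k}\sim\beta t\quad\text{for each fixed } k .
\end{equation}
This proves (i).

For (ii), let $g$ be an interior point of $A$ with $[g]<\beta$ and $g=P_jg$ for some $j$. By \eqref{cube} and Proposition \ref{p:vector}, for $t$ large,
\[
\P(|\widehat\xi_k-tg_k|\le3)\ge ce^{-t^2g_k^2/2},\qquad k\le j .
\]
The remainder $\hW-P_j\hW$ is independent of these $j$ independent events. It is a conditional expectation of $W$, so its uniform norm is at most $2\E\|W\|_\infty$ with probability at least $1/2$. Hence, with constants depending on $j$,
\[
\P(\|\hW-tg\|_\infty\le C)\ge ce^{-t^2|g|^2/2}.
\]
On this event $\hW+U\subset tA$ for $t$ large. Proposition \ref{p:drift} then gives $\limsup|\hth|/t\le|g|$.

Such points $g$ approximate $h^\beta$ in $H$. Indeed, take $g'\in A\cap H$ with $[g']<\beta$ and move it slightly toward $g_0$. This gives an interior point $g''$ of $A$ with $[g'']<\beta$. For $\varepsilon\in(0,1)$, the point $(1-\varepsilon)h^\beta+\varepsilon g''$ has the same two properties, and so do its projections $P_j$ for $j$ large. Therefore
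\[
\limsup_{t\to\infty}|\hth|/t\le|h^\beta| .
\]
By Proposition \ref{p:drift} and \eqref{cube}, $\hth/t\in A$ and $[\hth/t]\le\beta+o(1)$. So every weak limit point $g$ of $\hth/t$ satisfies $g\in A$, $[g]\le\beta$ and $|g|\le|h^\beta|$. It must equal $h^\beta$, and the bound on the norms makes the convergence strong. Finally, $h^\beta=h$ exactly when $[h]\le\beta$, and Proposition \ref{p:Q} completes (ii).

For (iii), the value of $\beta_0$ follows from $\ip hg\le[g]\sum_k|h_k|$ and from the test points $g_k=\operatorname{sign}(h_k)\mathbf 1_{\{k\le j\}}/\sum_{i\le j}|h_i|$. The Cameron--Martin formula gives
\[
Q(\theta)=e^{|\theta|^2}\,\P\big(\xi_1\ge t+\ip h\theta\big).
\]
Minimality forces $\ip h{h^\beta}=1$, so $t^{-2}\log Q(\hth)\to|h^\beta|^2-2$. This is the stated formula.

Suppose that $|h^\beta|$ stays bounded along a sequence $\beta\downarrow\beta_0$. A weak limit point $g\in H$ then satisfies $[g]\le\beta_0$ and $\ip hg=1$. This is impossible if $\beta_0=0$. If $\beta_0>0$, it forces $|g_k|=\beta_0$ whenever $h_k\neq0$, which contradicts $g\in H$ when there are infinitely many such $k$.
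\end{proof}

\begin{rem}
In case (iii), crude Monte Carlo has second moment $Q(0)=p_t$. The quantized drift is therefore worse than no drift when $|h^\beta|^2>3/2$, and its variance diverges when $|h^\beta|^2>2$. The grid meets the event only far from $th$, and Proposition \ref{p:drift} confines $\hth$ to the convex hull of those grid points.
\end{rem}

\section{Illustrations}

We work in the Black--Scholes model. There, the quantized payoff of \cite{FS} is the payoff functional evaluated at $\hW$, as above.

\medskip\noindent\textbf{European digital option}: The exercise event is $\{W_1\ge t\}$. Here $h_k=u_k(1)=(-1)^{k-1}\sqrt{2\lambda_k}$, so
\[
\omega_h(R)=\sum_k\frac2{\pi^2(k-\frac12)^2+R^2}=\frac{\tanh R}R,\qquad R_h(I)\sim\sqrt I .
\]
Also $\sum_k|h_k|=\infty$ and $[h]^2=8/\pi^2$. By Theorem \ref{t:support}, the largest terminal value in an optimal grid is $\sqrt{2\log N}-\Theta(1)$. For $N$ independent paths it is $\sqrt{2\log N}+o(1)$ in probability.

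\medskip\noindent\textbf{Geometric Asian digital option}: The exercise event is $\{\sqrt3\int_0^1W_s\,ds\ge t\}$. Here $h_k=\sqrt6\,\lambda_k$. Since $\sum_k\lambda_k=1/2$, we get $\omega_h(R)\sim3/R^2$ and $R_h(I)\sim(3I)^{1/3}$. Also $\sum_k|h_k|=\sqrt6/2$ and $[h]^2=96/\pi^4$.

\medskip
Table \ref{tab} collects the resulting thresholds. In both columns, for any prescribed $n$, product grids with $\kappa$ just above the blind range give $Q(\hth)\ge p^{-n}$ for small $p$.

\begin{table}[ht]
\centering\small
\caption{Grid sizes for digital options with exercise probability $p\to0$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
&\textbf{European}&\textbf{Geometric Asian}\\
\hline
Independent sample meets the event&$p^{-1}$&$p^{-1}$\\
Optimal grid, blind to efficient&$p^{-1}e^{\Theta((\log1/p)^{1/2})}$&$p^{-1}e^{\Theta((\log1/p)^{1/3})}$\\
Product grid of size $\exp(p^{-\kappa})$, blind&for no $\kappa>0$&$\kappa<2/9$\\
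\quad not blind, but inefficient&$0<\kappa<8/(3\pi^2)$&$2/9<\kappa<32/\pi^4$\\
\quad efficient&$\kappa\ge8/(3\pi^2)$&$\kappa\ge32/\pi^4$\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Arithmetic Asian put}: Let the log-price be $b(s)+W_s/t$, with $b$ fixed, and let $s_1,\dots,s_n\in(0,1]$ be the observation dates. Put $\Phi(x)=\frac1n\sum_ie^{b(s_i)+x(s_i)}$ and take a strike $K\in(0,\Phi(0))$. The normalized payoff is $F_t(x)=(1-\Phi(x/t)/K)_+$, and the set $A=\{\Phi\le K\}$ is closed and convex with nonempty interior. If $x+U\subset tA$, then $F_t(x)\ge1-e^{-1/t}$. So Assumptions 1 and 2 hold after rescaling $t$ and $A$, and Theorems \ref{t:convex} and \ref{t:product}(i)--(ii) apply.

\begin{rem}
These statements are asymptotic. They do not conflict with the good performance reported in \cite{FS} for moderately out-of-the-money options. We have not determined whether the ratio of $\log N-\sigma_N(h)^2/2$ to $R_h(\log N)$ converges.
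\end{rem}

\end{document}
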